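# The critical region of the Bethe $M$-layer: the quenched Ising model converges to $\Phi^4_3$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe $M$-layer construction replaces a lattice by a random $M$-fold cover. Its use for critical phenomena rests on two expectations. Near the Bethe critical point there should be a small region described by an interacting continuum field theory, and the disorder created by the rewiring should be invisible in that region.

We prove both statements for the Ising ferromagnet on the three-dimensional torus of side $L=2^n$, with $M$ proportional to $L$. Throughout a temperature window of width $M^{-2}$, and almost surely in the rewiring, the magnetization field converges to the $\Phi^4_3$ measure on the unit torus. The coupling constant is the limit of $64L/(15M)$, and neither the coupling nor the mass is restricted. The centre of the window is deterministic and is defined through the susceptibility.

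The proof does not sum the loop expansion. It characterizes $\Phi^4_3$ among ferromagnets by leading-order estimates at large mass, and verifies these estimates by the cavity method. The infinite-volume limit at fixed $M$ is not treated.

## I. Introduction

The $M$-layer construction [1,2] makes the Bethe approximation the first term of a series in $1/M$. Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo [1] proposed it as a tool for critical phenomena. It has since been applied to the random field Ising model, to spin glasses in a field and to Anderson localization [3–5].

The test case of the method is the Ising ferromagnet. Ref. [1] argues that the most divergent terms of the series are the Feynman diagrams of $\phi^4$ theory, and Ref. [6] computes the prefactors at one loop. The physical prediction is that for $d<4$ the model is described by the continuum theory at distances $M^{1/(4-d)}$, in a temperature window of width $M^{-2/(4-d)}$.

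Two things separate this prediction from a theorem. First, the series diverges, and inside the window its expansion parameter is of order one. Second, the graph is random. The effect of this *spurious disorder* is discussed only heuristically in [1]. In three dimensions the short cycles of the graph are expected to move the critical point by order $1/M$, far more than the width of the window.

We prove the prediction in three dimensions. Let $\mathbb T=(L^{-1}\mathbb Z/\mathbb Z)^3$. Place a *fibre* of $M$ vertices above each site, and an independent uniform perfect matching above each edge. This gives a 6-regular graph $\mathcal G$ with $N=ML^3$ vertices. Let $\langle\cdot\rangle$ be the zero-field Ising measure on $\mathcal G$, and let $S_x$ be the total spin of the fibre above $x$. Put

$$
\phi(x)=\Big(\frac{L}{ZM}\Big)^{1/2}S_x,\qquad Z=\frac{24}{5},\qquad \phi(f)=L^{-3}\sum_{x}f(x)\phi(x).
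$$

We write $\Phi_{\lambda,\tau}$ for the $\Phi^4_3$ measure on the unit torus with potential $\frac\tau2\phi^2+\frac\lambda4\phi^4$. Its definition is recalled in Sec. II.

**Theorem 1.** *Let $L=2^n\to\infty$ and $64L/(15M)\to\lambda\in(0,\infty)$. There is a deterministic sequence $\beta_L\to\operatorname{artanh}(1/5)$ with the following property. For every $\tau\in\mathbb R$, at inverse temperature*

$$
\beta=\beta_L-\frac{5\tau}{96L^2},
$$

*almost surely in the rewirings,*

$$
\langle\phi(f_1)\cdots\phi(f_j)\rangle\longrightarrow\int\phi(f_1)\cdots\phi(f_j)\,d\Phi_{\lambda,\tau}
$$

*for all $j$ and all smooth $f_1,\dots,f_j$. In particular the joint laws of the $\phi(f_i)$ converge.*

The closest rigorous result for sparse graphs is that of Prodromidis and Sly [7]. They obtain the quartic law of the critical magnetization on random regular graphs, which is the zero-dimensional version of the problem. For Kac interactions, where the degree diverges and there is no disorder, the Gibbs measure converges to $\Phi^4_2$ [8,9] and the dynamics converges to the $\Phi^4_3$ equation [10]. Those arguments use the weakness of each bond. Here each spin has six bonds of fixed strength.

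Our proof uses several existing ideas. The classification of perturbations by scaling follows Polchinski [11], and we run his flow as a stochastic localization process [12]. Bauerschmidt and Dagallier [13] showed that the inequality of Ding, Song and Sun [14] controls this flow in arbitrary fields. Differential inequalities in the temperature, with lengths measured by the two-point function itself, are the basis of [15]. The computation of the quartic vertex uses a version of the backbone of [16,17]. The main new step is Theorem 2, which identifies the limit without computing any counterterm.

The paper is organized as follows. Sec. II recalls the continuum theory and states the characterization. Sec. III verifies its hypotheses for the $M$-layer, including the absence of spurious disorder, and deduces Theorem 1. Sec. IV proves the characterization, and Sec. V concludes. Three technical computations are in the appendices.

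## II. The continuum theory

### A. Notation and known results

We write $\int=L^{-3}\sum_{x\in\mathbb T}$, and $\Delta$ for the lattice Laplacian multiplied by $L^2$. Kernels act by integration. For $\mu\ge1$ and a fixed $k\geq10$, set

$$
\|K\|_\mu=\mu^{1/2}\max_{K'\in\{K,K^T\}}\ \sup_x\big\|(1+\mu|x-\cdot|)^kK'(x,\cdot)\big\|_{L^2}.
$$

Constants may depend on $k$ and $\lambda$. For $\mu\le L$, the Cauchy–Schwarz inequality and the Schur test give

$$
\|(\mu^2-\Delta)^{-1}\|_\mu\lesssim1,\qquad \int|K(x,y)|\,dy\lesssim\mu^{-2}\|K\|_\mu,\qquad \|KK'\|_\mu\lesssim\mu^{-2}\|K\|_\mu\|K'\|_\mu .
$$

Let $C_t=(1+t-\Delta)^{-1}$. The lattice $\phi^4$ measure is proportional to

$$
\exp\Big(-\int\big[\tfrac12\phi(-\Delta\phi)+\tfrac12(\tau+a_L)\phi^2+\tfrac\lambda4\phi^4\big]\Big)d\phi,\qquad a_L=-3\lambda C_0(0)+6\lambda^2\!\int C_0(x)^3dx .
$$

Along $L=2^n$ it converges weakly to the non-Gaussian measure $\Phi_{\lambda,\tau}$; see [18] and [19, Thm. 2.2]. Its susceptibility $\langle\phi(1)^2\rangle$ is bounded in $L$ for each $\tau$. The limit $\chi(\tau)$ is positive and tends to $0$ as $\tau\to\infty$ [13, Secs. 1 and 4].

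We use the Griffiths, FKG and GHS inequalities, and the following facts about an Ising ferromagnet. Here $g(u,v)=\langle\sigma_u\sigma_v\rangle$ and $u_4$ is the fourth cumulant, both in zero field.

* **(I1)** Zero-field moments are bounded by their Wick sums. For even sets $A,B$ [20],
$$0\le\langle\sigma_B;\sigma_A\rangle\le\sum_{a\in A,\,b\in B}g(a,b)\langle\sigma_{B\setminus b}\,\sigma_{A\setminus a}\rangle .$$
* **(I2)** $0\le-u_4(v_1,\dots,v_4)\le2\sum_w\prod_ig(w,v_i)$ [16].
* **(I3)** For fields $h\ge0$, $\;g(u,v)-\langle\sigma_u;\sigma_v\rangle_h\le\sum_wg(u,w)g(w,v)\langle\sigma_w\rangle_h^2$.
* **(I4)** For all real fields, $0\le\langle\sigma_u;\sigma_v\rangle_h\le g(u,v)$ [14].
* **(I5)** If $Y$ is a nonnegative combination of spins, then $\langle e^{zY}\rangle=e^{bz^2}\prod_j(1+z^2/\alpha_j^2)$ with $b\ge 0$ and $\alpha_j$ real [21].

Fact (I3) is a standard consequence of the switching lemma [16,17]. In a sourceless double current, the cluster $\mathcal C$ of the ghost contains $w$ with probability $\langle\sigma_w\rangle_h^2$. The truncated function is the mean of the zero-field two-point function in the complement of $\mathcal C$. Deleting $\mathcal C$ lowers $g(u,v)$ by at most $\sum_{w\in\mathcal C}g(u,w)g(w,v)$.

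All these facts pass to lattice $\phi^4$ by the Griffiths–Simon approximation [22]. The spins of a block are exchangeable, so in (I2) and (I3) the sum $\sum_w$ becomes $3\lambda\int dw$.

### B. A characterization of $\Phi^4_3$

Let $\nu$ be the law of a field on $\mathbb T$. Put $Q=\frac12\int\phi^2$ and $\nu_t\propto e^{-tQ}\nu$, and define

$$
W_t(h)=\log\nu_t(e^{\phi(h)}),\qquad a_t=\nabla W_t,\qquad \Sigma_t=\nabla^2W_t .
$$

Further put $G_t=\Sigma_t(0)$, $D_t(h)=G_t-\Sigma_t(h)$, $\chi_t=\iint G_t$ and $\mu=\mu_t=(1+t)^{1/2}$.

A sequence of such laws, indexed by a sequence of dyadic $L$, is **admissible with coupling $\lambda>0$** if the five conditions below hold for every $k$. Each estimate is understood after $\limsup_{L\to\infty}$, locally uniformly in $t\ge0$ and $b\geq0$, with constants independent of $t$ and $b$.

* **(A0)** For each $t$ and all large $L$, $\nu_t$ is the law of rescaled block spins of a zero-field Ising ferromagnet, or a Griffiths–Simon limit of such laws. The sequence $\nu$ converges in finite-dimensional laws to a limit invariant under translations and under $x\mapsto-x$.
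* **(A1)** $\|G_t-C_t\|_\mu\lesssim\mu^{-1}$.
* **(A2)** If $0\le f\le b$, then $\|D_t(f)\|_\mu\lesssim b^2\mu^{-6}$ and $\sup_xD_t(x,x;f)\lesssim b^2\mu^{-5}$.
* **(A3)** For a constant field $b$, $\;\sup_x|a_t(x;b)-\int a_t(b)|\to0$.
* **(A4)** The fourth cumulant of $\phi(1)$ under $\nu_t$ is $-6\chi_t^4\,(\lambda+O(\mu^{-1}))$.

**Theorem 2.** *An admissible sequence with coupling $\lambda$ converges to $\Phi_{\lambda,\tau}$ for some $\tau\in\mathbb R$. If $\delta>0$ and $\nu_\delta$ is also admissible, its limit is $\Phi_{\lambda,\tau+\delta}$.*

To verify (A1) we use the inverse susceptibility as the flow parameter. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $G^s$, $s_0\le s\le s_1\le L^2$, be even translation-invariant kernels with $\int G^s=1/s$. Put $e(s)=\|G^s-(s-\Delta)^{-1}\|_{\sqrt s}$. Suppose that $e(s_1)\le L^{-c}$ and that, whenever $e(s)\le1$,*

$$
-\partial_sG^s=G^sG^s+E^s,\qquad\|E^s\|_{\sqrt s}\le K(s^{-1/2}+L^{-c})\,s^{-1}.
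$$

*If $s_0$ and $L$ are large in terms of $K,k,c$, then $e(s)\lesssim s^{-1/2}+L^{-c/2}$.*

*Lattice $\phi^4$ is admissible.* At bare mass $m_b=L^{3/2}$, the Schwinger–Dyson equation, Griffiths' inequality and (I1) give

$$
(m_b+O(L)-\Delta)^{-1}\le G\le(m_b-\Delta)^{-1}.
$$

This is the initial condition of Lemma 3. Next, $-\partial_\tau G=GG+\frac12\int u_4(z,z,\cdot,\cdot)\,dz$. By (I2) the last term has norm $\lesssim\mu^{-3}\|G\|_\mu^4$. Hence Lemma 3 applies for $s=1/\chi$ above a constant, and there $ds/d\tau=1+O(s^{-1/2})$. This gives (A1) for large $t$.

For bounded $t$, the $L^2$ norm of $G$ is bounded by Gronwall's lemma, because $\chi$ is bounded. Condition (A2) follows from (I3) and GHS, and (A3) holds by symmetry. Condition (A4) follows from the skeleton inequalities [23], which state that $u_4+6\lambda\int GGGG$ lies between zero and the one-loop diagram.

The same argument shows that $\chi(\tau)$ takes every sufficiently small positive value exactly once.

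## III. The Bethe $M$-layer

In this section $c$ denotes small positive constants. We write $X\lessapprox Y$ for $X\le(\log L)^CY$. An event holds *with overwhelming probability* if it fails with probability $O(L^{-D})$ for every $D$.

We add to the exponent of the Gibbs weight the term $\frac{\gamma}{2M}\sum_xS_x^2$, with $0\le\gamma\le1/L$. We call the corresponding couplings *weak edges*. They are needed only in Sec. III F. Put $\theta=\tanh\beta$ and $c_1=10^{-3}$. We always assume

$$
|\theta-\tfrac15|\le L^{-c_1},\qquad1\le\mu\le2L^{1-c_1}.
$$

Let $G(x,y)=\langle\phi(x)\phi(y)\rangle$, and call the model *controlled* if $\|G\|_\mu\le\log L$.

A subscript $H$ refers to a subgraph of $\mathcal G$, and $H-u$ is $H$ without the edges at $u$. Distances and neighbours refer to ordinary edges, and $[u]$ is the site below $u$. Let $P$ and $\bar P$ be the simple random walks on $\mathcal G$ and $\mathbb T$, and let $\Pi$ be the average over fibres.

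Put $R=\lfloor(\log L)/100\rfloor$. A vertex is *regular* if its ball of radius $5R$ is a tree. For a suitable $\ell=(\log L)^{C}\geq R$, call $\mathcal G$ *good* if

* $\|P^\ell(1-\Pi)\|\le L^{-200}$, and
* each fibre has at most $M^{3/4}$ irregular vertices.

Appendix A shows that $\mathcal G$ is good with probability at least $1-e^{-(\log L)^3}$.

### A. Cavity estimates

For an edge $e=ww'$ and any function $X$ of the spins,

$$
\langle\sigma_wX\rangle_H=\frac{\langle\sigma_wX\rangle_{H-e}+\theta\langle\sigma_{w'}X\rangle_{H-e}}{Z_e},\qquad Z_e=1+\theta g_{H-e}(w,w'). \tag{1}
$$

Suppose that $u$ has $n\in\{5,6\}$ neighbours in $H$. Put

$$
\kappa_n=\frac{\theta}{1+(n-1)\theta^2},\qquad O_u=\sigma_u-\kappa_n\sum_{a\sim u}\sigma_a .
$$

Expand $\prod_a(1+\theta\sigma_u\sigma_a)$ and sum over $\sigma_u$. The linear terms cancel. If $X$ does not contain $\sigma_u$ and $\gamma=0$, we obtain

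$$
\langle O_uX\rangle_H=Z_u^{-1}\sum_{|A|=3,5}c_{|A|}\langle\sigma_AX\rangle_{H-u},\qquad c_j=\theta^j-\kappa_n\big(j\theta^{j-1}+(n-j)\theta^{j+1}\big)<0. \tag{2}
$$

Here $A$ runs over sets of neighbours of $u$, and $Z_u\ge1$. Terms with $j\ge1$ weak edges have total coefficient $O(\gamma^j/j!)$. Define

$$
\epsilon_H(u)=\sum_{a\ne b,\ a,b\sim u}g_{H-u}(a,b).
$$

**Lemma 4.** *On a good graph there is a kernel $\tilde G$, with $\|\tilde G\|_\mu\lesssim\|G\|_\mu+L^{-c}$, such that*

$$
\langle\sigma_u\phi(x)\rangle\lesssim L^{-1}\tilde G(x,[u]),\qquad g(u,v)\lesssim\sum_{j<\ell}P^j(u,v)+L^{-2}\tilde G([u],[v]). \tag{3}
$$

*The row and column integrals of $\tilde G$ are $\lesssim\sup_x\int G(x,y)\,dy+L^{-c}\mu^{-2}$. If the model is controlled, then*

$$
\sup\tilde G\lessapprox L^{3/2-c}\mu^{-1/2}, \tag{4}
$$

$$
g_H(a,b)\lessapprox5^{-R}\quad\text{if the $R$-ball of $b$ is a tree and }\operatorname{dist}_H(a,b)>R. \tag{5}
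$$

*Proof.* By (2) and (I1), $g\le I+\mathcal Pg$ entrywise, where $\mathcal P=(1+O(L^{-c_1}))P+O(\gamma)\Pi$. Iterate $\ell$ times. On a good graph, $\mathcal P^\ell(u,v)\lesssim M^{-1}\pi([u],[v])$ for a translation-invariant probability kernel $\pi$ of range $\ell$.

Applying this in one variable and then in the other gives (3). The kernel $\tilde G$ is a sum of averages of $G$ over distances $O(\ell)$, and of $O(\ell)$ terms $L\bar P^j(x,y)$ with $j=O(\ell)$. The latter have total norm $\lessapprox(\mu/L)^{1/2}$ and row integrals $\lessapprox L^{-2}$.

For (4), average the inequality over fibres and iterate $j=\lfloor L^{c_1/4}\rfloor$ times. Since $\|\bar P^j(x,\cdot)\|_{\ell^2}\lesssim j^{-3/4}$, this gives

$$
G\lesssim Lj+j^{-3/4}L^{3/2}\mu^{-1/2}\|G\|_\mu .
$$

For (5), iterate (1) along paths of length $R$ from $b$. This bounds $g_H(a,b)$ by $\theta^R\sum_{b'}g(b',a)+O(R\gamma)$, where $b'$ runs over the sphere of radius $R$. Now use (3), (4) and $\sum_{b'}P^j(b',a)\le1$. ∎

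We record two consequences. If $\pi$ is a probability on the vertices of a controlled model, then

$$
\sum_w\pi(w)g(w,z)\lessapprox\sup\pi+L^{-1/2}. \tag{6}
$$

Also, by (I1) and $g(u,z)\ge\theta g(v,z)$ for $u\sim v$,

$$
0\le\partial_\beta G\lesssim L^2\tilde G\tilde G^T. \tag{7}
$$

### B. The energy operator

Assume that $\mathcal G$ is good and the model controlled. Let $\hat G(x,z)$ be the maximum of $\tilde G(x,z')$ over $z'$ within $10\ell$ lattice steps of $z$. Then $\|\hat G\|_\mu\lessapprox1$. We consider two kinds of observables $F$, each with a majorant $\mathfrak m$.

* **Type I:** $F=\phi(x)\phi(y)$, with $\mathfrak m(z)=L^{-2}\hat G(x,z)\hat G(y,z)$.
* **Type II:** $\mu=1$ and $F=\phi(x)\phi(f_2)\cdots\phi(f_j)$, where $j$ is even and $0\le f_i\le1$, with $\mathfrak m(z)=L^{-2}(1+\hat G(x,z))$.

A site is *exceptional* if it lies within $10\ell$ steps of $x$, or of $y$ in type I. By (4), restricting $\hat G$ to pairs within $10\ell$ steps multiplies the bound on its norm by $L^{-c}$.

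Let $B$ be a bounded even set of vertices above the $5\ell$-neighbourhood of $z$. By (I1) and (3),

$$
0\le\langle\sigma_B;F\rangle_H\lessapprox\mathfrak m(z),\qquad \langle\sigma_B;F\rangle_H\lessapprox\Big(\max_{b\ne b'\in B}g_H(b,b')+L^{-1}\Big)\mathfrak m(z)\quad\text{if }|B|\ge4. \tag{8}
$$

Indeed, each contributing pairing joins at least two points of $B$ to $F$. If $|B|\ge4$, it also has a pair inside $B$ or two further such lines. For unbounded $B$ the first estimate loses a fixed power of $|B|$, so weak edges contribute $O(\gamma\mathfrak m)$ below.

Put $\Psi_H(u,v)=\langle\sigma_u\sigma_v;F\rangle_H$. For $u,v$ above the neighbourhood of a non-exceptional site,

$$
\Big|\Psi_H(u,v)-\kappa_n\sum_{a\sim u}\Psi_H(a,v)\Big|\lessapprox\Big(\epsilon_H(u)+\sum_{a\sim u}g_{H-u}(a,v)+\delta_{uv}+L^{-1}\Big)\mathfrak m. \tag{9}
$$

To see this, use (2) to write $\langle O_u\sigma_v;F\rangle_H$ as

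$$
Z_u^{-1}\sum_Ac_{|A|}\langle\sigma_A\sigma_v;F\rangle_{H-u}-\langle O_u\sigma_v\rangle_H\big(\langle F\rangle_H-\langle F\rangle_{H-u}\big).
$$

Then apply (8) and $|\langle O_u\sigma_v\rangle_H|\lesssim\epsilon_H(u)+\gamma$. In type II, $F$ also contains $\sigma_u$, with coefficients $O(L^{-3})$. By (I1) these terms contribute $\lessapprox L^{-2}\mathfrak m$.

**Lemma 5.** *(i) The derivative in $\beta$ satisfies*

$$
\partial_\beta\langle F\rangle=4ZL^2\big(\langle Q;F\rangle+\mathcal E\big).
$$

*For type I, the kernel $\mathcal E$ obeys $\|\mathcal E\|_\mu\lessapprox L^{-c}\mu^{-2}$. For type II, $|\mathcal E|\lessapprox L^{-c}$.*

*(ii) Choose two edges $uv,u'v'$ uniformly above a base edge $zz'$, and switch them to $uv',u'v$. The change in $\langle F\rangle$ is always $\lessapprox\mathfrak m(z)$. If $z$ is not exceptional, its mean square is $\lessapprox L^{-c}\mathfrak m(z)^2$.*

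*Proof.* Let $H$ be $\mathcal G$ without the edge $uv$, or without both edges. Let $(w,w')$ be $(u,v)$ in the first case, and any pair in $\{u,u'\}\times\{v,v'\}$ in the second. We claim that, on average over the choice of edges and for non-exceptional $z$,

$$
\Big|\Psi_H(w,w')-\tfrac{25}{36}\Psi^*_{zz'}\Big|\lessapprox L^{-c}\mathfrak m(z), \tag{10}
$$

where $\Psi^*_{zz'}$ depends only on $\mathcal G$, $F$ and the base edge. Outside a fraction $L^{-c}$ of choices, the endpoints are regular and the two edges are more than $10R$ apart. On the excluded fraction we use (8). We write $\approx$ for equality up to the error in (10).

*Step 1.* Let $A_j$ be the average of $\Psi_H(\cdot,w')$ over the descendants of $w$ at depth $j\le R$. By (5) and (9),

$$
A_0\approx\tfrac{25}{29}A_1,\qquad A_j\approx\tfrac56A_{j+1}+\tfrac16A_{j-1}.
$$

The increments therefore decrease by a factor 5, and $A_0\approx\frac56A_R$. Repeating this in the second variable gives $\Psi_H(w,w')\approx\frac{25}{36}\Psi_H(\pi,\pi')$. Here $\pi,\pi'$ are uniform on the two sets of depth-$R$ descendants, and the arguments denote averages.

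*Step 2.* We may replace $H$ by $\mathcal G$ in $\Psi_H(\pi,\pi')$. Restore each edge by inserting $1+\theta\sigma\sigma'$. Every correction is bounded by (8) times a correlation between two of the marked vertices, or by $L^{-1}\mathfrak m$. These correlations are $\lessapprox L^{-c}$ on average, by (5) and (6).

*Step 3.* Apply (9) $\ell$ times in each variable. Since $\sup\pi P^j\le5^{-R}$, (6) bounds the terms involving both variables. By (5), $\epsilon$ is small at regular vertices. After averaging over the edge, $\pi P^j$ is uniform on each fibre, so irregular vertices have mass at most $M^{-1/4}$.

Thus $\Psi(\pi,\pi')\approx\Psi(\pi P^\ell,\pi'P^\ell)$. On a good graph these two laws are uniform on fibres up to $L^{-100}$, and their projections depend only on $zz'$. This defines $\Psi^*_{zz'}$ and proves (10).

For (ii), restore the old edges and the new edges in $H$. By (8), the change in $\langle F\rangle$ is

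$$
\approx\theta\big[\Psi_H(u,v')+\Psi_H(u',v)-\Psi_H(u,v)-\Psi_H(u',v')\big].
$$

By (10) this is $\approx0$. Combining this with the uniform bound from (8) gives the mean square.

For (i), we have $\Psi_{\mathcal G}(u,v)=(1-\theta^2)Z_e^{-2}\,\Psi_{\mathcal G-e}(u,v)$. So an edge contributes $\approx\frac23\Psi^*_{zz'}$. Let $\bar\Psi(z,z')=M^{-2}\langle S_zS_{z'};F\rangle$, and let $\mathcal A_j$ be the endpoint kernel of the $j$-step non-backtracking walk on $\mathbb T$. By construction,

$$
\sum_{zz'}\Psi^*_{zz'}=3\sum_z(\mathcal A_{2R+1}\bar P^{2\ell}\bar\Psi)(z,z).
$$

The recursion $\bar P\mathcal A_j=\frac56\mathcal A_{j+1}+\frac16\mathcal A_{j-1}$ shows that $1-\mathcal A_{2R+1}\bar P^{2\ell}=K(1-\bar P)$, where $K$ has range at most $4\ell$ and $\ell^1$ norm $O(\ell)$. Averaging (9) over fibres gives $(1-\bar P)\bar\Psi\approx0$. Hence the main term of $\partial_\beta\langle F\rangle$ is

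$$
2M\sum_z\bar\Psi(z,z)=4ZL^2\langle Q;F\rangle .
$$

The error is $\lessapprox M\sum_z\mathfrak m(z)\,(L^{-c}+1_{z\text{ exceptional}})$, which has the stated size. ∎

### C. The role of spurious disorder

**Lemma 6.** *Let $\gamma=0$. Suppose that the graph is good and the model controlled, except with probability $p\le L^{-C}$ for a sufficiently large $C$. Then*

$$
\|G-\mathbb EG\|_\mu\le L^{-c}
$$

*except with probability $L^Cp+e^{-L^c}$. If $\mu=1$, the same holds for $\sup_x|\langle F\rangle-\mathbb E\langle F\rangle|$, for each $F$ of type II.*

*Proof.* The spectral gap of random transpositions [24] tensorizes to

$$
\operatorname{Var}Y\lesssim\mathbb E\,\mathcal D(Y),\qquad\mathcal D(Y)=\frac1M\sum_{\text{switches}}|Y'-Y|^2 .
$$

This also holds for functions with values in a Hilbert space. Fix $x$, and let $Y$ be the weighted row of $G$ that appears in $\|G\|_\mu$, or a moment of type II.

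On a good and controlled graph, Lemma 5(ii) gives $\mathcal D(Y)\lessapprox L^{-c}$. The naive size is of order one, because $N\cdot L^{-4}\asymp1$; the gain is the cancellation under switching. On every graph, $Y$ and $\mathcal D(Y)$ are polynomially bounded in $L$.

Let $U=\|Y-\mathbb EY\|$ and $\sigma=L^{-c'}$, with $c'$ small. Then $\mathbb EU^2\ll\sigma^2$. Apply the variance inequality to $\min((U-j\sigma)_+,\sigma)$, for $j\ge1$. By symmetry of a switch, it suffices to count the switches that decrease this function. We get

$$
\mathbb P(U>(j+1)\sigma)\le\tfrac12\,\mathbb P(U>j\sigma)+L^Cp .
$$

Iterate $L^{c'/2}$ times and take a union bound over $x$. ∎

### D. Critical behavior of the two-point function

Let $\gamma=0$. The kernel $\bar G=\mathbb EG$ is translation invariant and even. Put $s=1/\int\bar G$. Let $\beta_1$ be the inverse temperature, below the Bethe critical one, at which

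$$
L^2(1-\theta)(1-5\theta)/\theta=L^{2-2c_1}.
$$

**Proposition 7.** *For every sufficiently large constant $s_*$ there is $\beta^*\to\operatorname{artanh}(1/5)$ at which $s=s_*$. For $\beta_1\le\beta\le\beta^*$,*

$$
\|\bar G-(s-\Delta)^{-1}\|_{\sqrt s}\lesssim s^{-1/2}+L^{-c},\qquad\frac{ds}{d\beta}=-4ZL^2\big(1+O(s^{-1/2}+L^{-c})\big).
$$

*At each such $\beta$, $\|G-\bar G\|_{\sqrt s}\le L^{-c}$ with overwhelming probability.*

*Proof.* We start at $\beta_1$, where $6\kappa_6<1$. By (2) and $g(u,a)\geq\theta$ for neighbours,

$$
(1-6\kappa_6P)g\le(1-6\kappa_6\theta)I .
$$

Hence, on every graph, $G\le(1+L^{-c})(L^{2-2c_1}-\Delta)^{-1}$ pointwise. By (2) and (I1), the defect of the matrix inequality, summed over row $u$, is $\lesssim\epsilon(u)L^{2c_1}$. On a good graph its average over $u$ is $\lessapprox5^{-R}L^{2c_1}\le L^{-c}$. So the upper bound on $\bar G$ is attained in $L^1$ up to a relative error $L^{-c}$. Interpolation with the pointwise bound gives the initial condition of Lemma 3.

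Now increase $\beta$ in steps. Suppose that at the start of a step the graph is good and $\|G\|_{\sqrt s}\le K_0$, except with probability $p$. Here $K_0$ exceeds the norms of the free kernels by 1. By (7), the bound $2K_0$ persists while $\beta$ increases by $c_*s/L^2$, with $c_*$ a small constant. Lemmas 5 and 6 therefore apply during the whole step.

We have $\langle Q;\phi(x)\phi(y)\rangle=(GG)(x,y)+\frac12\int u_4(z,z,x,y)\,dz$. By (I2) and (3), the last term has norm $O(s^{-3/2})$, with no logarithm. By Lemma 6, $\mathbb E(GG)$ may be replaced by $\bar G\bar G$. Consequently

$$
\partial_\beta\bar G=4ZL^2(\bar G\bar G+E),\qquad\|E\|_{\sqrt s}\lesssim(s^{-1/2}+L^{-c})\,s^{-1}.
$$

Integrating over space gives the formula for $ds/d\beta$, and Lemma 3 gives the estimate of $\bar G$.

With Lemma 6, this restores the bound $K_0$ at the end of the step. The failure probability is now $L^Cp+e^{-L^c}$, and $s$ has decreased by a fixed factor. After $O(\log L)$ steps we reach $s_*$, and the failure probability is still at most $e^{-(\log L)^3/2}$. Throughout, $\beta-\beta_1\lesssim L^{-2c_1}$, so our standing assumption on $\theta$ holds. ∎

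The threshold for $s_*$ may depend on $k$. This is harmless, since for bounded $\mu$ the norms with different $k$ are equivalent.

### E. The quartic vertex

**Lemma 8.** *Let $\gamma=0$ and fix $\mu$. Consider a sequence of good graphs with $\|G\|_\mu\lesssim1$, $\chi=\iint G\asymp\mu^{-2}$ and $\sup_x|\int G(x,y)\,dy-\chi|\to0$. Then the fourth cumulant of $\phi(1)$ is $-6\chi^4(\lambda+O(\mu^{-1})+o(1))$.*

*Proof.* Let $S$ be the total spin. Put

$$
\chi_H(w)=\langle\sigma_wS\rangle_H,\qquad V_H=\langle S^2\rangle_H,\qquad\hat\chi=V_{\mathcal G}/N=ZL^2\chi .
$$

By (3), $\chi_H(w)\lesssim\hat\chi$. By (2), (5) and mixing, $\chi_{\mathcal G}(w)=(1+o(1))\hat\chi$ for all but a fraction $o(1)$ of the vertices. Apply (1) at both ends of an edge, and then delete the other edges at $w$ using (I1) and (5). For all but a fraction $o(1)$ of the $w$, and all $a\sim w$, this gives

$$
\chi_{\mathcal G-w}(a)=(\tfrac56+o(1))\hat\chi. \tag{11}
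$$

*An exact formula.* Define a Markov chain on pairs $(H,w)$. Start from $H=\mathcal G$, with $w$ drawn with probability $\chi_{\mathcal G}(w)/V_{\mathcal G}$. At each step, delete a uniformly chosen edge $e=ww'$ at $w$. Move to $w'$ with probability $\theta\chi_{H-e}(w')/(Z_e\chi_H(w))$, and otherwise stay at $w$. Stop when $w$ is isolated.

By (1), $\langle\sigma_wS^3\rangle_H/\chi_H(w)$ is a martingale. Its final value is $3V_{\rm end}-2$. Hence

$$
u_4(S,S,S,S)=-V_{\mathcal G}\big(2+3\,\mathbb E[V_{\mathcal G}-V_{\rm end}]\big). \tag{12}
$$

The chain can be realized by fixing an independent uniform order of the edges at each vertex. Given the orders, a history ending at $(H,w)$ has probability $\rho\,\chi_H(w)/V_{\mathcal G}$. The weight $\rho$ is the product of $1/Z_e$ over the deletions and of $\theta$ over the moves.

Iterating (1) with $X=\sigma_y$ shows that the histories from $(H,w)$ to the first visit of $y$ have total weight $g_H(w,y)$. Those that first reach $y$ through a given edge $by$ have weight at most $\theta g_{H-y}(w,b)$. Indeed, removing the other edges at $y$ maps these histories injectively to histories of the smaller graph, and it can only decrease the factors $Z_e$.

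*One visit.* Consider a first visit to a regular $w$ satisfying (11), entered from $b$. Put

$$
\mathcal B_w=\sum_{a\ne a',\ a,a'\sim w}\ \sum_yg_{\mathcal G-w}(a,y)g_{\mathcal G-w}(a',y),\qquad d=\mathcal B_w+\sum_{a\sim w,\,a\ne b}\ \sum_{y\text{ visited earlier}}g_{\mathcal G-w}(a,y).
$$

Every edge deleted earlier touches a visited vertex. By (I1), the five forward cavity susceptibilities therefore equal $\frac56\hat\chi\,(1+O(d)+o(1))$.

Just before the $i$-th deletion at $w$, we have $\chi_H(w)\simeq\theta(6-i)\frac56\hat\chi$. That deletion lowers $V_H$ by

$$
\theta Z_e^{-1}\langle\sigma_w\sigma_{w'};S^2\rangle_{H-e}\simeq2\theta^2(5-i)(\tfrac56\hat\chi)^2 .
$$

The fourth cumulant in this expression is $O((\mathcal B_w+o(1))\hat\chi^2)$, by (I2). Since $\sum_{i=1}^5(6-i)(5-i)=40$, the visit contributes

$$
\frac\rho{V_{\mathcal G}}\,\hat\chi^3\Big(\frac{10}{27}+O(d\wedge1)+o(1)\Big)
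$$

to $\mathbb E[V_{\mathcal G}-V_{\rm end}]$. It contributes $(\rho/V_{\mathcal G})(1+o(1))$ to the probability of stopping. For all other visits we set $d=1$. The stopping probabilities sum to one, so

$$
\mathbb E[V_{\mathcal G}-V_{\rm end}]=\hat\chi^3\Big(\frac{10}{27}+o(1)+O\Big(V_{\mathcal G}^{-1}\,\mathbb E_{\rm orders}\sum_{\rm visits}\rho\,(d\wedge1)\Big)\Big).
$$

*The error.* First visits to $w$ have total weight $\chi_{\mathcal G}(w)\lesssim\hat\chi$. A return to $w$ costs a factor $O(\epsilon(w))$, and there are boundedly many returns. Hence returns, initial visits and the excluded vertices contribute $o(1)$.

Histories that visit $y$ and then enter $w$ from $b$ have weight $\lesssim\hat\chi\,g_{\mathcal G-w}(y,b)$. The error is therefore bounded by $o(1)$ plus a constant times the average of $\mathcal B_w$ over regular $w$.

For each $y$, one of the two factors in $\mathcal B_w$ is $\lessapprox5^{-R}$, by (5). Terms containing the local part of (3) are thus $o(1)$. The remaining term is $\lesssim NL^{-4}\mu^{-1}\lesssim\mu^{-1}$.

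Now (12) gives $u_4(S,S,S,S)=-\frac{10}9N\hat\chi^4(1+O(\mu^{-1})+o(1))$. After rescaling, the coefficient becomes $\frac{10}9Z^2L/M=6\cdot\frac{64L}{15M}$. ∎

### F. Proof of Theorem 1

Fix $s_*$ large, and let $\tau_*$ be the unique value with $\chi(\tau_*)=1/s_*$. Put

$$
\beta(\tau)=\beta^*-\frac{\tau-\tau_*}{4ZL^2},\qquad\beta_L=\beta(0).
$$

Call $\tau$ *tame* if $\|G\|_1=O(1)$ at $\beta(\tau)$ with overwhelming probability. By Proposition 7 and Griffiths' inequality, every $\tau\ge\tau_*$ is tame.

Fix a tame $\tau$. By Lemma 6 and Borel–Cantelli, almost surely the kernel $G$ and the type II moments at $\beta(\tau+t)$ differ from their means by $o(1)$. This holds first for rational $t$ and countably many test functions. It extends to all smooth test functions, locally uniformly in $t\ge0$, by Lemma 5(i) and (I1). Fix such a realization, and pass to a subsequence along which the moments converge. By (I1) they determine a limit law. This law has the symmetries of the mean moments.

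We now convert a change of temperature into an exact change of mass. Let the model $(\tau,T)$ have inverse temperature $\beta(\tau+T)$ and weak coupling $\gamma=T/(ZL^2)$. The weak edges multiply the Gibbs weight by exactly $e^{TQ}$. By Lemma 5(i), the two contributions to $\partial_T\langle F\rangle$ cancel up to $L^{-c}$.

By continuity in $T$, the model remains controlled for $T\le\log L$. Its kernel $G$ and its type II moments differ from those of $(\tau,0)$ by $o(1)$.

Let $\nu$ be the law of $\phi$ in the model $(\tau,\log L)$. Then $\nu_t$ is exactly the model $(\tau+t,\log L-t)$, which is a ferromagnet for $t\le\log L$. This sequence is admissible:

* (A0) has just been shown.
* (A1) follows from Proposition 7, which gives $s=1+t+O(\mu)$ for large $t$, and from tameness for bounded $t$.
* (A2) follows from (I3), GHS and (3).
* (A3) follows by expanding in $b$. The moments $\langle\phi(x)\phi(1)^j\rangle$ concentrate around means independent of $x$, and (I1) bounds the tails of the series.
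* (A4) is Lemma 8.

By Theorem 2, the limit is $\Phi_{\lambda,\tau'}$ for some $\tau'$. If $\tau=\tau_*$, its susceptibility is $1/s_*$, so $\tau'=\tau_*$. The second assertion of Theorem 2 then gives $\tau'=\tau$ for every tame $\tau$. The limit does not depend on the subsequence, so Theorem 1 holds at every tame $\tau$.

Finally, let $\chi^+=\sup_x\int G(x,y)\,dy$. At a tame $\tau$ we now know that $\chi^+=\chi(\tau)+o(1)$ with overwhelming probability. By (7) and Lemma 4,

$$
-\partial_\tau\chi^+\lesssim(\chi^++o(1))^2,\qquad-\partial_\tau\|G\|_1\lesssim(\chi^++o(1))(\|G\|_1+o(1)).
$$

Hence $\tau-c/\chi(\tau)$ is tame. Since $\chi$ is finite and monotone on $\mathbb R$, every $\tau$ is tame. ∎

## IV. Universality of the critical region

We now prove Theorem 2. From here on $L\to\infty$ first, and the large parameter is $\mu$.

For random variables, $X\prec Y$ means

$$
\limsup_{L\to\infty}\|X\|_{L^p}\le C_{p,\varepsilon}\,\mu^\varepsilon Y\qquad\text{for all }p<\infty,\ \varepsilon>0,
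$$

uniformly in any spatial variables. A quantity is *negligible* if it is $\prec\mu^{-D}$ for every $D$. Since (A1) holds for every $k$, the part of $G_t(x,\cdot)$ outside a box of side $\mu^{\varepsilon-1}$ around $x$ is negligible. By (I4),

$$
0\le\Sigma_t(h)\le G_t\quad\text{pointwise, for every }h. \tag{13}
$$

### A. The equation of state

Let $\Gamma_t(m)=\sup_{b\in\mathbb R}(bm-W_t(b))$, and let $b_t(m)=\Gamma_t'(m)$ be the constant field that produces mean magnetization $m$.

**Lemma 9.** *For $m\geq0$ we have $b_0(m)\lesssim m+m^3$ and $0\le\Gamma_0''(m)\lesssim1+m^2$. As $m\to\infty$, for each fixed $\delta>0$,*

$$
\Gamma_0(m)=\tfrac\lambda4m^4+o(m^4),\qquad\Gamma_\delta(m)-\Gamma_0(m)=\tfrac\delta2m^2+o(m^2).
$$

*Proof.* By (A2), the magnetization at time $u$ and field $b$ is at least $\chi_ub-Cb^3\mu_u^{-8}$. By Griffiths' inequality it decreases in $u$. Using this bound at time $u+C(1+m^2)$ gives

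$$
b_u(m)\lesssim(1+u+m^2)\,m .
$$

GHS makes $b_0$ convex, so $\Gamma_0''(m)\le b_0(2m)/m$.

Choose $t$ so that $m=\mu^{1/2+\varepsilon}$, with $\varepsilon=1/20$, and let $b\asymp\mu^2m$. The function $\Theta(f)=\frac12\int fG_tf-W_t(f)$ has Hessian $D_t(f)$. Cut the torus into cubes $\square$ of side about $\mu^{\varepsilon-1}$. By (A2),

$$
\Theta(b)=\sum_\square\Theta(b1_\square)+O(b^4\mu^{-8-\varepsilon}).
$$

The same estimate holds for the quartic Taylor coefficients of the two sides. Let $\omega$ be the absolute fourth cumulant of $\phi(b1_\square)$. By (A2), $\omega\lesssim\mu^{7\varepsilon-1}$, and by (I5), $\Theta(b1_\square)=\omega/24+O(\omega^{3/2})$.

Hence (A4) gives $\Theta(b)=(\lambda/4+o(1))\chi_t^4b^4$. Since $1/\chi_t=t+O(\mu)$ and $\mu m^2=o(m^4)$, taking the Legendre transform yields

$$
\Gamma_t(m)=\tfrac t2m^2+\tfrac\lambda4m^4+o(m^4).
$$

By (A3),

$$
\partial_u\Gamma_u(m)=\tfrac12\big(m^2-\operatorname{Tr}D_u(b_u(m))\big).
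$$

The trace lies in $[0,m^2]$ by (13) and Griffiths' inequality. By (A2) it is also $\lesssim m^2(1+u+m^2)^2\mu_u^{-5}$. Use the first bound for $u\le m^{1.9}$ and the second for larger $u$. The integral of the trace over $[0,t]$ is then $o(m^4)$. This proves the asymptotics of $\Gamma_0$, and also $\Gamma_{m^2}-\Gamma_0=\frac12m^4+o(m^4)$.

The function $\Gamma_u(m)-\log\nu(e^{-uQ})$ is concave in $u$, being a partial maximum of a jointly concave function. By (I1), $\operatorname{Var}_{\nu_u}Q\lesssim\mu_u^{-1}$. So $\Gamma_u(m)-C(1+u)^{3/2}$ is concave in $u$. Comparing its secants on $[0,\delta]$ and $[0,m^2]$ gives $\Gamma_\delta-\Gamma_0\ge\frac\delta2m^2-o(m^2)$. The opposite bound follows from the formula for $\partial_u\Gamma_u$. ∎

### B. The flow in an arbitrary field

Let $B_t$ be a standard Brownian motion in $L^2(\mathbb T)$, with filtration $\mathcal F_t$. The Polchinski equation states that

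$$
\partial_tW_t+\tfrac12\operatorname{Tr}\nabla^2W_t+\tfrac12\|\nabla W_t\|^2
$$

does not depend on $h$. The associated process is

$$
dh_t=a_t(h_t)\,dt+dB_t,\qquad h_0=f. \tag{14}
$$

We use two standard facts about (14).

* $h_t$ has the law of $f+t\phi+\xi$. Here $\phi$ has law proportional to $e^{\phi(f)}\nu$, and $\xi$ is an independent white noise of variance $t$.
* $a_t(h_t)$ is the conditional mean of $\phi$ given $h_t$. It is a martingale with differential $\Sigma_t(h_t)\,dB_t$.

The Gaussian reference process $h^0$ solves (14) with drift $C_th$ and $f=0$. Its covariance at time $t$ is $t+t^2C_0$.

By oddness, (13) and Gaussian concentration, $a_t(x;B_t)\prec\mu^{1/2}$. Also $\int G_t(x,y)\,dy\le(1+C/\mu)/(1+t)$. Consider any process started from a fixed bounded field, whose drift at each time is a convex combination of $C_th$ and of admissible drifts. Gronwall's lemma gives

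$$
h_t-B_t\prec\mu^{5/2}. \tag{15}
$$

Put $r_t(h)=a_t(h)-C_th$.

**Lemma 10.** *Let $\alpha=1/400$. If $h=B_t+v$ with $v\prec\mu^{5/2+\alpha}$, then, whatever the joint law of $B_t$ and $v$,*

$$
r_t(x;h)\prec\mu^{1/2-\alpha},\qquad\|(\Sigma_t(h)-C_t)(x,\cdot)\|_{L^2}\prec\mu^{-1/2-\alpha},\qquad\|\Sigma_t(h)-C_t\|_{\rm op}\prec\mu^{-2-\alpha}.
$$

*Proof.* Let $\varrho(h)=(G_th)(x)-a_t(x;h)$. This function is odd and increasing, and its gradient is $D_t(x,\cdot\,;h)$. Put $\eta=1/10$ and $H=\mu^{5/2+\eta}$. We will use the following bound, obtained from (A1) by splitting $C_t(y)\lesssim1/|y|$ at $|y|=\sqrt\delta/\mu$:

$$
0\le p\le G_t(x,\cdot),\quad\int p\le\delta\mu^{-2}\quad\Longrightarrow\quad\|p\|_{L^2}\lesssim\mu^{-1/2}(\delta^{1/4}+\mu^{-1}). \tag{16}
$$

*The mean.* Run (14) from the constant field $b=b_0(m)$, with $m=4H/t$. By (A3) and (13), $a_u(y;h_u)-m$ is, up to $o(1)$, a centred martingale with quadratic variation $\lesssim\mu$. Hence $h_t\ge B_t+2H$ up to a negligible amount. On the other hand, by (A1), (A3) and Lemma 9,

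$$
\mathbb E\varrho(h_t)=(b+tm)\int G_t(x,y)\,dy-m+o(1)\lesssim m^3\mu^{-2}+m\mu^{-1}\lesssim\mu^{-1/5}.
$$

By monotonicity and oddness, $0\le\mathbb E\varrho(B_t+z)\lesssim\mu^{-1/5}$ for all constants $0\le z\le2H$. Gaussian concentration gives $\varrho(B_t+z)\prec\mu^{1/2}$.

*The fluctuations.* Let $Y=H^{-1}\int_H^{2H}\varrho(B_t+z)\,dz$. Its gradient lies between $0$ and $G_t(x,\cdot)$, and has integral

$$
H^{-1}\big[\varrho(B_t+2H)-\varrho(B_t+H)\big]\prec\mu^{-2-\eta}.
$$

By (16) and the Gaussian $L^p$ Poincaré inequality, $Y\prec\mu^{1/2-\eta/4}$. Since $\varrho(B_t+H)\le Y$, monotonicity and oddness give

$$
\sup_{|v|\le H}|\varrho(B_t+v)|\prec\mu^{1/2-\eta/4}. \tag{17}
$$

The excess of our $v$ over $H/2$ is negligible, so by (13) this bound applies to $h$. Also $(G_t-C_t)h\prec\mu^{-1/2+\alpha}$, by (A1). This proves the first claim.

*The covariance.* Let $f=\mu^{5/2-3\varepsilon/2}1_\square$, where $\square$ is the box of side $\mu^{\varepsilon-1}$ around $x$. Then $\int fG_tf\lesssim1$. In an arbitrary field, let $U=\phi(f)-\langle\phi(f)\rangle$. Both $U_+^2$ and $e^U-U_+^2$ are increasing functions of the spins, and similarly for $-U$. So FKG and (13) give

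$$
|\langle\phi(x);U^2\rangle|\le|\langle\phi(x);e^U\rangle|+|\langle\phi(x);e^{-U}\rangle|\le2e^{\frac12\int fG_tf}\,(G_tf)(x)\lesssim\mu^{1/2}.
$$

Thus $z\mapsto\varrho(h+zf)$ has second derivative $O(\mu^{1/2})$, and it satisfies (17) for $|z|\le1$. Its first derivative at zero is therefore $\prec\mu^{1/2-\eta/8}$. Hence $\int D_t(x,y;h)\,dy\prec\mu^{-2-\eta/8}$, and (16) gives the second claim.

For the third claim, cut the torus into cubes of side about $1/\mu$. Each block of $\Sigma_t-C_t$ has Hilbert–Schmidt norm $\prec\mu^{-2-\alpha}$. Blocks at distance more than $\mu^{\varepsilon-1}$ are negligible. The Schur test concludes. ∎

Call $X(x;h)$ *local* if it is odd in $h$ and its gradient is bounded by a deterministic kernel with $\|\cdot\|_\mu\lesssim1$ for every $k$.

**Lemma 11.** *Let $X$ be local at scale $\mu=\mu_t$. Let $v_u$, $t_0\le u\le t$, be adapted, with $v_{t_0}=0$ and $\dot v_u\prec\mu^{1/2-\zeta}$ uniformly in $u$, for some $\zeta>0$. Up to negligible terms, in $L^2$ of the probability space,*

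$$
\|X(x;h^0_t+v_t)\|\lesssim\|X(x;h_t^0)\|,\qquad\big\|\mathbb E[X(x;h_t^0+v_t)-X(x;h^0_t)\mid\mathcal F_{t_0}]\big\|\prec\mu^{-\zeta}\|X(x;h_t^0)\|.
$$

*Proof.* By locality we may restrict $v$ to a box of side $\mu^{\varepsilon-1}$ around $x$. Then $h^0+v$ solves the reference equation with the extra drift $\omega_u=\dot v_u-C_uv_u$. Since $\|C_u\|_{\rm op}=1/(1+u)$, we have $\int\|\omega_u\|^2du\prec\mu^{3\varepsilon-2\zeta}$.

Switch $\omega$ off when $|\int\omega\,dB|+\int\|\omega\|^2du$ reaches $\mu^{2\varepsilon-\zeta}$. This happens with negligible probability. The Girsanov density of the stopped process is then $1+O(\mu^{2\varepsilon-\zeta})$ deterministically, and both bounds follow. ∎

### C. Homogeneity

The $M$-layer is symmetric only in the limit. The next lemma transfers this symmetry to the drift.

**Lemma 12.** *If two admissible sequences on the same lattices have the same limit, their drifts satisfy $\mathbb E\|a_t(h^0_t)-a_t'(h_t^0)\|_{L^2}^2\to0$ for each fixed $t$.*

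*Proof.* Let $\Pi_\Lambda$ be the projection on momenta $|p|\le\Lambda$. Run (14) from $h_t=h^0_t$ up to a time $t'>t$, and let $J=\partial h_{t'}/\partial h_t$. Differentiating the martingale identity gives $\Sigma_t=\mathbb E[\Sigma_{t'}J\mid\mathcal F_t]$. By (13), $\|J\|_{\rm op}\lesssim1+t'$. By Lemma 10 and (15),

$$
\limsup_L\ \mathbb E\|(1-\Pi_\Lambda)\Sigma_t\|_{\rm op}\lesssim(1+t')\Lambda^{-2}+\mu_{t'}^{-\alpha/2}.
$$

The left side thus tends to zero as $\Lambda\to\infty$.

Next, $\Sigma_t=\mathbb E[\Sigma_{t'}\mid\mathcal F_t]+V$, where $V=\mathbb E[\int_t^{t'}\Sigma_u^2\,du\mid\mathcal F_t]$. The first term has Hilbert–Schmidt norm $\lesssim\mu_{t'}^{-1/2}$. As operators $0\le V\le\Sigma_t$, and $\operatorname{Tr}V\lesssim\mu_{t'}$. Therefore

$$
\|(1-\Pi_\Lambda)V\|_{\rm HS}^2\le\|(1-\Pi_\Lambda)\Sigma_t\|_{\rm op}\operatorname{Tr}V .
$$

Letting $\Lambda\to\infty$ and then $t'\to\infty$ shows that $\limsup_L\mathbb E\|(1-\Pi_\Lambda)\Sigma_t\|^2_{\rm HS}\to0$. By the Gaussian Poincaré inequality, $a_t(h^0_t)$ is close in $L^2$ to a function of $\Pi_\Lambda h^0_t$ with values in the range of $\Pi_\Lambda$.

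By Girsanov's theorem and (15), the laws of $h^0_t$ and of the solution $h_t$ of (14) with $f=0$ have bounded relative entropies in both directions. They are thus mutually contiguous. All moments of $\|a_t\|_{L^2}$ are bounded under both laws, so $L^2$ approximations transfer between them.

Under the law of $h_t$, the drift is the conditional mean of $\phi$. It is therefore close to $\mathbb E[\Pi_\Lambda\phi\mid\Pi_\Lambda h_t]$. By Bayes' formula, this function of finitely many variables converges locally uniformly, to a function determined by the limit law. It is the same for both sequences. ∎

### D. One renormalization step

Fix two admissible sequences $A$ and $A'$ on the same lattices, with the same $\lambda$. Write $\delta W_t$, $\delta\Gamma$ and $d_t=\nabla\delta W_t$ for the differences of $W_t$, $\Gamma_0$ and $a_t$. From now on $\|\cdot\|$ is the $L^2$ norm in both the probability space and $x$. Define

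$$
\mathcal N(\mu)=\mu^{-1/2}\limsup_L\|d_t(h_t^0)\|,\qquad\psi=C_th_t^0 .
$$

By Lemma 10, $\mathcal N(\mu)\prec\mu^{-\alpha}$.

**Lemma 13.** *Let $\eta=\alpha/3$. There are numbers $y_1(\mu),y_3(\mu)$, depending on $L$ and polynomially bounded in $\mu$, such that, up to a negligible term,*

$$
\big\|d_t(h^0_t)-C_t\big(y_1\psi+y_3:\!\psi^3\!:\big)\big\|\prec\mu^{1/2}\,\mathcal N(\mu^{1+\eta}).
$$

*Here $:\!\psi^3\!:$ is Wick ordered with respect to the law of $\psi$.*

*Proof.* Choose $t'$ with $\mu'=\mu_{t'}=\mu^{1+\eta}$, and put $q=\mu'/\mu$. Subtract the two Polchinski equations. The function $\delta W$ solves, up to constants, the linear backward equation of the process whose drift is the mean of the two drifts. Start this process from $h_t=h_t^0$, and let $J=\partial h_{t'}/\partial h_t$. Then

$$
d_t(h_t^0)=\mathbb E[J^Td_{t'}(h_{t'})\mid\mathcal F_t].
$$

For the reference process the Jacobian is $J^0=1+(t'-t)C_t$, which has norm $q^2$. Lemma 10, (15) and Duhamel's formula give

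$$
\|J-J^0\|_{\rm op}\prec q^2\mu^{-\alpha},\qquad\partial_u(h_u-h_u^0)\prec\mu'^{\,1/2-\alpha}.
$$

By Lemma 11 we may replace $J$ by $J^0$ and $h_{t'}$ by $h^0_{t'}$. The error is $\prec q^2\mu^{-\alpha}\mu'^{1/2}\mathcal N(\mu')\le\mu^{1/2}\mathcal N(\mu')$.

Apply Lemma 12 to each sequence and its images under arbitrary sequences of translations and inversions. It shows that $d_{t'}$ differs by $o(1)$ from its average over these symmetries. Appendix C, applied to this average, completes the proof. ∎

Only a mass term and a quartic term survive this step. We now fix them through the equation of state.

### E. Proof of Theorem 2

Consider the statement

$$
\mathcal N(\mu)\prec\mu^{-\kappa},\qquad\sup_{0\le m\le\mu^{1/2}}|\delta\Gamma(m)|\prec\mu^{\max(3-\kappa,\,0)}. \tag{H$_\kappa$}
$$

It holds for $\kappa=\alpha$, by Lemmas 9 and 10. Assume it for some $\kappa\in[\alpha,3]$, and put $\kappa'=\kappa+\eta\alpha$. We claim that for each small $\varepsilon>0$,

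$$
\sup_{0\le m\le\mu^{1/2-\varepsilon}}\Big|\delta\Gamma(m)+\tfrac12y_1(\mu)m^2+\tfrac14y_3(\mu)m^4\Big|\prec\mu^{3-\kappa'}. \tag{18}
$$

Run (14) for each of the two sequences, from the constant field that gives magnetization $m$. Call the processes $h$ and $h'$, and the difference of the two fields $\delta b$. Started from $f$, the process has at time $t$ a density proportional to

$$
\exp\Big(W_t(h)-W_0(f)-\frac{\|h-f\|^2_{L^2}}{2t}\Big),
$$

with a normalizing constant independent of $f$. The relative entropies of the two laws are nonnegative in both directions. Written out, this says

$$
-\mathbb E\,\delta W_t(h_t)-\frac{\delta b^2}{2t}\ \le\ \delta\Gamma(m)+K_t\ \le\ -\mathbb E\,\delta W_t(h_t')+\frac{\delta b^2}{2t}, \tag{19}
$$

where $K_t$ does not depend on $m$. Since $\delta b=\delta\Gamma'(m)$ and $|\delta\Gamma''|\lesssim\mu$ for $m\le2\mu^{1/2}$, interpolation gives $\delta b^2/t\prec\mu^{2-\kappa}$.

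We next compare $h_t$ with $h^0_t+\mu^2m$. By (A3),

$$
a_u(h_u)-m-C_uh_u^0=\int_0^u(\Sigma_{u'}-C_{u'})\,dB_{u'}+o(1).
$$

For times with $\mu_{u'}\le\mu^{1-\alpha}$ we use (13). At later times $h_{u'}-B_{u'}\prec\mu_{u'}^{5/2+\alpha}$, so Lemma 10 applies. The stochastic integral is therefore $\prec\mu^{1/2-\alpha/2}$.

The initial field is $O(\mu^{3/2})$. Hence $h_t-h^0_t-\mu^2m$ is the integral over $[0,t]$ of an adapted process that is $\prec\mu^{1/2-\alpha/2}$. Integrate the gradient $d_t$ along the segment between the two fields, and use Lemma 11. This gives

$$
\big|\mathbb E\,\delta W_t(h_t)-\mathbb E\,\delta W_t(h_t^0+\mu^2m)\big|\prec\mu^{3-\kappa-\alpha/2}. \tag{20}
$$

The same holds for $h'$.

Finally,

$$
\partial_m\,\mathbb E\,\delta W_t(h^0_t+\mu^2m)=\mu^2\,\mathbb E\int d_t(x;h^0_t+\mu^2m)\,dx .
$$

The shift moves $\psi$ by exactly $m$. So the explicit part of Lemma 13 contributes $y_1m+y_3m^3$. For the remainder, localize the shift and use the change of measure of Lemma 11, with $\zeta=\varepsilon$. The explicit polynomial is affected negligibly by the localization. The remainder thus contributes $\prec\mu^{5/2-\kappa(1+\eta)}$. Integrate in $m$, insert the result in (19) and (20), and subtract the case $m=0$. This proves (18).

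Now compare (18) at $\mu$ and at $\tilde\mu\in[\mu,2\mu]$. Since $\varepsilon$ is arbitrary,

$$
|y_3(\mu)-y_3(\tilde\mu)|\prec\mu^{1-\kappa'},\qquad|y_1(\mu)-y_1(\tilde\mu)|\prec\mu^{2-\kappa'}.
$$

Summing over dyadic scales gives constants $z_1,z_3$ with

$$
|y_3(\mu)-z_3|\prec\mu^{1-\kappa'},\qquad|y_1(\mu)-z_1|\prec\mu^{2-\kappa'}.
$$

We take $z_3=0$ if $\kappa'\le1$, and $z_1=0$ if $\kappa'\le2$. By (18), for every $\varepsilon>0$ and large $m$,

$$
\delta\Gamma(m)=-\tfrac12z_1m^2-\tfrac14z_3m^4+O(m^{6-2\kappa'+\varepsilon}).
$$

Lemma 9 gives $\delta\Gamma=o(m^4)$, so $z_3=0$ in every case. If also $z_1=0$, then (H$_{\kappa'}$) follows from Lemma 13, because $\|C_t\psi\|\lesssim\mu^{-3/2}$ and $\|C_t:\!\psi^3\!:\|\lesssim\mu^{-1/2}$.

The induction therefore always passes $\kappa=2$. This shows that **$\delta\Gamma(m)/m^2$ has a finite limit**. If that limit is zero, the induction continues to some $\kappa>3$.

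In that case, start both processes from the same smooth field $f$. The two entropy inequalities now place $\delta W_0(f)$, up to a constant independent of $f$, between $\mathbb E\,\delta W_t(h'_t)$ and $\mathbb E\,\delta W_t(h_t)$. As in (20), both expectations differ from $\mathbb E\,\delta W_t(h_t^0)$ by $\prec\mu^{3-\kappa}$. Letting $\mu\to\infty$ and comparing with $f=0$ gives $\lim_L\delta W_0(f)=0$. Thus **$A$ and $A'$ have the same limit**.

To conclude, let $A'$ be lattice $\phi^4$ at mass $0$, and let $\tau/2$ be the limit of $\delta\Gamma(m)/m^2$. Replace $A'$ by lattice $\phi^4$ at mass $\tau$. By Lemma 9 the limit of $\delta\Gamma(m)/m^2$ becomes zero, so $A$ converges to $\Phi_{\lambda,\tau}$. By Lemma 9 again, replacing $\nu$ by $\nu_\delta$ increases $\tau$ by exactly $\delta$. ∎

## V. Conclusions

For the three-dimensional Ising ferromagnet, on tori of side proportional to $M$, the critical region of the Bethe $M$-layer is the $\Phi^4_3$ theory. The convergence holds at every coupling and mass, and for almost every rewiring. The continuum coupling is the quartic coefficient of the Bethe equation of state. The loops of the graph shift the centre of the window, but the limit retains no trace of their randomness. The reason is the cancellation in Lemma 5(ii): exchanging the endpoints of two edges above the same base edge leaves the long-distance correlations almost unchanged.

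We have not computed the asymptotic expansion of $\beta_L$. Nor have we treated $L\gg M$, which is the regime where the critical exponents are defined and where Ref. [1] warns that the disorder may become relevant. The proof uses ferromagnetic inequalities throughout, and does not apply to spin glasses.

## Appendix A: Geometry of the rewired lattice

*Short cycles.* A ball of radius $5R$ has at most $D=6^{5R+1}\le M^{1/10}$ edges, for large $L$. Exploring it shows that it contains a cycle with probability $O(D^2/M)$. The number of irregular vertices in a given fibre depends on $O(R^3)$ permutations, and it changes by $O(D)$ under a switch. By Azuma's inequality it exceeds $M^{3/4}$ with probability at most $e^{-M^c}$.

*Mixing.* Take a box of side $K=\lceil\log L\rceil$ around a site, and a spanning tree of the box. Identify the fibres along the tree. The remaining $r\ge K^3$ edges then carry independent uniform permutations of $\{1,\dots,M\}$.

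Let $A$ be a set of size $j\le M/2$. For one permutation,

$$
\mathbb P\big(|\pi(A)\setminus A|<j/10\big)\le e^{0.33j}(j/M)^{0.9j}\le(j/M)^{0.4j}.
$$

Hence every such set has at least $j/10$ boundary edges, except with probability

$$
\sum_{j\le M/2}(eM/j)^j(j/M)^{0.4rj}\le M^{-cr}.
$$

By Cheeger's inequality, the graph generated by the permutations has spectral gap at least $K^{-C}$. Each of its edges is a path of length at most $K^3$ in $\mathcal G$, and the congestion is at most $K^C$.

Summing over sites gives $\|f\|^2\le K^C\langle f,(1-P)f\rangle$ whenever $\Pi f=0$. Since $L$ is even, $\mathcal G$ is bipartite, and the same bound holds for $1+P$. This gives the mixing estimate with $\ell=(\log L)^C$. The total failure probability is at most $e^{-(\log L)^3}$.

## Appendix B: Proof of Lemma 3

Write $C^s=(s-\Delta)^{-1}$, $\mu=\sqrt s$ and $\mu'=\sqrt{s'}$, with $s'\ge s$. Let $U=(1+(s'-s)C^s)^2$. We first show that for an even kernel $S$ with $\int S=0$,

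$$
\|US\|_\mu\lesssim\|S\|_{\mu'}. \tag{21}
$$

The identity term in $U$ is immediate. For the other two terms, split $S$ at distance $1/\mu$. The far part has $\|S_{\rm far}\|_\mu\lesssim(\mu/\mu')^k\|S\|_{\mu'}$. This pays for the factor $(\mu'/\mu)^4$ from $U$, and it also bounds $\int S_{\rm near}=-\int S_{\rm far}$. The near part satisfies

$$
\int|S_{\rm near}|\lesssim\mu'^{-2}\|S\|_{\mu'},\qquad\int|y|^2|S_{\rm near}(y)|\,dy\lesssim\mu'^{-4}\|S\|_{\mu'}.
$$

The first bound handles $s'C^sS_{\rm near}$. For $s'^2C^sC^sS_{\rm near}$ we use evenness and a second-order Taylor expansion. The second differences of $C^sC^s$ are $O((|x|+1/L)^{-1}e^{-c\mu|x|})$, so they have bounded norm. This proves (21).

The difference $T^s=G^s-C^s$ solves

$$
-\partial_sT^s=2C^sT^s+T^sT^s+E^s .
$$

The propagator of the linear part is $U$. The kernels $T^s$, $T^sT^s$ and $E^s$ are even and have integral zero. Duhamel's formula and (21) give

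$$
e(s)\lesssim L^{-c}+\int_s^{s_1}\big(e(s')^2+Ks'^{-1/2}+KL^{-c}\big)\frac{ds'}{s'} .
$$

A continuity argument in $s$ completes the proof. ∎

## Appendix C: The Gaussian step

We keep the notation of Lemma 13 and put $\bar t=t'-t$. Let $X$ be local at scale $\mu'$, and covariant under translations and inversion. Write $\|X\|=\|X(h^0_{t'})\|$. We show that, up to a negligible term,

$$
\big\|J^0\,\mathbb E[X(h_{t'}^0)\mid\mathcal F_t]-C_t(y_1\psi+y_3:\!\psi^3\!:)\big\|\prec q^{-1/2}\|X\|. \tag{22}
$$

Let $\square$ be the box of side $\mu^\varepsilon/\mu'$ around $x$. Powers of $\mu^\varepsilon$ are absorbed in $\prec$. By the Gaussian Poincaré inequality, conditioning $X(x)$ on the restriction of $h^0_{t'}$ to $\square$ causes a negligible error.

Expand the result in Wiener chaoses. Only odd orders $n$ occur, with kernels $k_n$ supported in $\square^n$. Since the covariance of $h^0_{t'}$ is at least $t'$, for $n=1,3$ we have

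$$
\|k_n\|_{L^1}\prec\mu'^{-5n/2}\|X\|. \tag{23}
$$

Conditioning on $\mathcal F_t$ replaces each argument of a Wick product by its conditional mean. For $f$ supported in $\square$,

$$
\mathbb E[h^0_{t'}(f)\mid\mathcal F_t]=\bar t\,\psi(x)\int f+\xi(f),\qquad\xi(f)=h_t^0(f)+\bar t\int f(y)\big(\psi(y)-\psi(x)\big)dy .
$$

The covariance of $\psi$ is $C_0-C_t$. Hence $\operatorname{Var}\psi(x)\lesssim\mu$ and $\operatorname{Var}(\psi(y)-\psi(x))\lesssim\mu^2|x-y|$. Relative to the standard deviation of $h^0_{t'}(f)$, the first term therefore has size $\prec q^{-1/2}$, and $\xi(f)$ has size $\prec q^{-1}$.

It follows that a term with $i$ factors $\psi$ and $j$ factors $\xi$ has norm $\prec q^{-i/2-j}\|X\|$. Since $\|J^0\|_{\rm op}=q^2$, all terms with $i+2j\ge5$ belong to the error in (22). This includes all chaoses of order at least five, whose sum is bounded by orthogonality. The identity part of $J^0=1+\bar tC_t$ also belongs to the error.

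The terms $(i,j)=(1,0)$ and $(3,0)$ are the explicit terms of (22), with $y_n=\bar t^{\,n+1}\int k_n$.

There remain $(i,j)=(n-1,1)$, for $n=1,3$. Let $\bar k$ be the marginal of $k_n$ in one variable. It is even, by inversion symmetry. In Fourier space, $\xi(\bar k)$ is obtained from $h^0_t$ by the multiplier

$$
\hat{\bar k}(p)+\bar t\,\big(\hat{\bar k}(p)-\hat{\bar k}(0)\big)\hat C_t(p)\prec\|k_n\|_{L^1},
$$

where evenness supplies the factor $p^2$. We also have

$$
\sup_{p'}\sum_p\hat C_t(p+p')^2\big(t+t^2\hat C_0(p)\big)\lesssim\mu .
$$

By Wick's theorem and (23), the term $\bar t^{\,n}C_t:\!\psi^{n-1}\xi(\bar k)\!:$ therefore has norm

$$
\prec\mu'^{\,2n}\,\mu^{n/2}\,\|k_n\|_{L^1}\prec q^{-n/2}\|X\| .
$$

This proves (22). ∎
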